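\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem{dfn}{Definition}
\setlist[enumerate]{label=(\roman*),itemsep=.5ex,topsep=1ex}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cost}{\mathsf c}
\newcommand{\dd}{\mathsf d}
\newcommand{\II}{\mathsf I}
\newcommand{\NN}{\mathsf N}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Generating Measures Stably through ReLU Neural Networks:\\ An Isoperimetric Characterization}
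\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the measures that can be approximated arbitrarily well in Wasserstein distance by push-forwards of the uniform measure on a cube under ReLU neural networks whose Jacobians stay bounded in $L^p$. For $1<p<2$, a compactly supported probability measure has this property if and only if it satisfies an isoperimetric inequality of some finite dimension $D$ with a weight in $L^p$. It is then the exact push-forward of the uniform measure on $[0,1]^d$ under a $W^{1,p}$ mapping for every $d>4D+4$. Conversely, such a mapping forces the inequality with $D=d$. The measure may be singular, no convexity or doubling assumption is made, and the bounds on the Jacobian do not depend on the ambient dimension. The restriction $p<2$ is sharp. We construct a $2$-rectifiable measure in the plane that satisfies the Euclidean isoperimetric inequality, up to a constant, and admits no $W^{1,2}$ generator in any latent dimension.
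\end{abstract}

\section{Introduction}

A deep generative model samples from a complicated measure $\nu$ on $\R^n$ by feeding simple noise into a neural network. In this paper, the noise is the uniform measure $\lambda^d$ on $[0,1]^d$, and $d$ is called the latent dimension. If only the Wasserstein error matters, then $d=1$ is enough. This was shown for uniform targets in \cite{BT} and for general targets in \cite{PEB,YLW}. Riegler, B\"uhler, Pan, and B\"olcskei \cite{RBPB} proved that a collection of $2^{\mathcal O(\varepsilon^{-m}\ln(1/\varepsilon))}$ quantized ReLU neural networks generates, with error $\varepsilon$, every measure in a bounded class of $m$-rectifiable measures, and that the exponent $m$ is optimal.

These constructions pay for accuracy with instability. The Lipschitz bound in \cite[Corollary 4]{RBPB} is of order $\varepsilon^{-m-1}$. Some divergence is unavoidable, since curves of bounded length can only approximate measures carried by a curve. This leads to the question studied here. Which measures can be generated to arbitrary accuracy \emph{with the derivative of the generator kept bounded}, and how large must the latent dimension be? We measure the derivative by its $L^p$-norm, as is done when a generator is trained with a Jacobian penalty.

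One obstruction is well known. A regular generator passes the isoperimetric inequality of the noise on to the generated measure. This was used in \cite{Tan,Sal} to explain why multimodal targets are hard to generate. Results in the opposite direction need additional structure. On the real line, the monotone rearrangement provides a converse \cite{BH}. In $\R^n$, transport maps that are Lipschitz, or Lipschitz on average, are available under convexity or regularity assumptions on the density \cite{Caf,Kol,MS,FMS,Gwo}, and obstructions to Lipschitz transport are given in \cite{BD,DM}. For sets, there are very general Sobolev, Lipschitz, and H\"older parameterization theorems \cite{HT,BS,BP}, but they do not produce a prescribed measure. We are not aware of an earlier converse that applies to general measures.

We show that, for $1<p<2$, isoperimetry is the only obstruction. Call a function $h\geq0$ a $D$-isoperimetric weight for $\nu$ if
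\begin{align}\label{eq:iso}
\Big\|f-\int f\,\mathrm d\nu\Big\|_{L^{D/(D-1)}(\nu)}\leq\int h\,|\nabla f|\,\mathrm d\nu\quad\text{for all }f\in C^1(\R^n).
\end{align}
This is the functional form of the statement that every set of measure $\delta\leq1/2$ has $h$-weighted perimeter at least of order $\delta^{1-1/D}$. Let $\mathsf J_{p,D}(\nu)$ be the infimum of the $L^p(\nu)$-norms of such weights, and let $\mathsf E_{p,d}(\nu)$ be the infimum of $\|\nabla g\|_{L^p}$ over all Sobolev mappings $g$ with $g\#\lambda^d=\nu$. The known obstruction reads $\mathsf J_{p,d}(\nu)\leq C\,\mathsf E_{p,d}(\nu)$. Our main result, Theorem \ref{thm:main}, is the converse
\begin{align}\label{eq:intro}
\mathsf E_{p,d}(\nu)\leq C(p,D,d)\,\mathsf J_{p,D}(\nu)\quad\text{for $1<p<2$ and $d>4D+4$.}
\end{align}
It holds for every compactly supported probability measure $\nu$ in every ambient dimension. Hence, up to a universal factor, the latent dimension needed for stable generation is the isoperimetric dimension of the target. Corollary \ref{cor:relu} turns \eqref{eq:intro} into a characterization in terms of quantized ReLU neural networks. Corollary \ref{cor:lip} shows that, for these measures, a Lipschitz constant of order $\varepsilon^{-1/p}$ suffices for error $\varepsilon$, whatever the intrinsic dimension. Finally, Theorem \ref{thm:counter} shows that \eqref{eq:intro} fails for all $p\geq2$ and all $d$, even for planar measures with a constant weight.

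The proof of \eqref{eq:intro} factors the generator according to
\[
[0,1]^d\ \longrightarrow\ \text{Laakso graph}\ \longrightarrow\ (\R^n,\nu).
\]
A Laakso graph \cite{Laa} is a bundle of many intervals glued together at dyadic points. It carries a lot of randomness, but a mapping defined on it consists of paths only. We obtain these paths from \eqref{eq:iso} in the form of generalized incompressible flows \cite{Bre,AF}. Two facts about such flows are needed. The first is an analogue of Shnirelman's inequality \cite{Shn}, and the second says that a cheap flow can forget most of the information about its starting point. The passage from cuts to flows is in the spirit of \cite{LR,KRV}. The paths are then selected by random midpoint sampling, with an error estimate of soft-covering type \cite{Wyn}.

The mapping from the cube to the graph extracts random bits by folding, as the sawtooth constructions in \cite{BT,PEB,RBPB} do. The resulting jumps are removed at the price of singularities of codimension two, which have finite energy exactly when $p<2$. This threshold is familiar from Sobolev mappings into manifolds \cite{Bet}, and we position the singularities by an averaging argument of the kind used in \cite{HKL}.

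Section \ref{sec:weights} introduces isoperimetric weights and records the necessary condition. Section \ref{sec:flows} develops the properties of incompressible flows. The two factors of the generator are constructed in Sections \ref{sec:laakso} and \ref{sec:fill}. Section \ref{sec:main} contains the main results and the counterexample. Standard tools are stated in Appendix \ref{sec:tools}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $W_p$ for the $p$-Wasserstein distance, and $g\#\mu$ for the push-forward of $\mu$ under $g$. Throughout, $\nu$ is a Borel probability measure on $\R^n$ with compact support $\cS$. We set $\nu(f)=\int f\,\mathrm d\nu$, $\|f\|_q=\|f\|_{L^q(\nu)}$, and $D'=D/(D-1)$. The total variation norm of a signed measure $\mu$ is $\|\mu\|$, and $\mu R$ is the image of $\mu$ under the Markov kernel $R$. The symbol $\avg$ denotes the uniform average over a finite set. The letter $C$ stands for constants that may change from line to line and depend only on $p$, $D$, $d$, and the auxiliary parameters $s$ and $b$ introduced below. They never depend on $n$ or $\nu$.

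\section{Isoperimetric Weights}\label{sec:weights}

We begin with the two quantities that are compared in this paper.

\begin{dfn}
Let $p\in(1,\infty)$, $D\in[2,\infty)$, and $d\in\N$. A Borel function $h\colon\cS\to[0,\infty)$ is a \emph{$D$-isoperimetric weight} for $\nu$ if \eqref{eq:iso} holds. With $\inf\varnothing=\infty$, we set
\begin{align*}
\mathsf J_{p,D}(\nu)&=\inf\{\|h\|_p: h\text{ is a $D$-isoperimetric weight for }\nu\},\\
\mathsf E_{p,d}(\nu)&=\inf\{\|\nabla g\|_{L^p}: g\in W^{1,p}((0,1)^d;\R^n),\ g\#\lambda^d=\nu\}.
\end{align*}
\end{dfn}

The following necessary condition is the usual transport argument.

\begin{lem}\label{lem:nec}
For $d\geq2$ and $p\in(1,\infty)$, we have $\mathsf J_{p,d}(\nu)\leq C\,\mathsf E_{p,d}(\nu)$.
\end{lem}
\begin{proof}
Let $g\#\lambda^d=\nu$, and let $h_0(x)$ be the conditional expectation of $|\nabla g|$ given $g=x$. Jensen's inequality gives $\|h_0\|_p\leq\|\nabla g\|_{L^p}$. The Sobolev inequality \eqref{eq:sob} applied to $f\circ g$ yields
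\[
\|f-\nu(f)\|_{d'}\leq C\int|\nabla f|(g)\,|\nabla g|\,\mathrm d\lambda^d=C\,\nu(h_0|\nabla f|).\qedhere
\]
\end{proof}

Unbounded weights occur already for the simplest rectifiable measures.

\begin{exa}\label{exa:cubes}
Let $\mathcal Q_1,\mathcal Q_2\subseteq\R^n$ be $m$-dimensional unit cubes whose intersection is a common face $\mathcal F$ of dimension $m-k$, where $2\leq k\leq m$. Let $\nu$ be the uniform measure on their union. Integration along rays shows that the means of $f$ over $\mathcal Q_i$ and over $\mathcal F$ differ by at most a multiple of $\nu(\dist(\cdot,\mathcal F)^{1-k}|\nabla f|)$. Together with \eqref{eq:sob} on each cube, this shows that a multiple of $\dist(\cdot,\mathcal F)^{1-k}$ is an $m$-isoperimetric weight. It lies in $L^p(\nu)$ for $p<k/(k-1)$. For $p\geq k/(k-1)$, no $D$ admits a weight in $L^p(\nu)$. Indeed, logarithmic cutoffs in $\dist(\cdot,\mathcal Q_1)$ vanish on $\mathcal Q_1$, tend to $1$ on $\mathcal Q_2\setminus\mathcal F$, and have gradients tending to zero in $L^k(\nu)$.
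\end{exa}

\section{Incompressible Flows}\label{sec:flows}

In this section and the next, we fix $p\in(1,2)$, $D\in[2,\infty)$, and a $D$-isoperimetric weight $h$ for $\nu$ with $\|h\|_p=1$. We study how cheaply the mass of $\nu$ can be rearranged if its overall distribution has to equal $\nu$ at all times.

\begin{dfn}
A \emph{flow} is a random process $(Z_t)_{t\in[0,1]}$ in $\R^n$ with absolutely continuous paths such that $Z_t$ has law $\nu$ for every $t$. The \emph{cost} of a coupling $\pi$ of $\nu$ with itself is
\[
\cost(\pi)=\inf\Big\{\Big(\Ex\int_0^1|\dot Z_t|^p\,\mathrm dt\Big)^{1/p}: Z\text{ is a flow and $(Z_0,Z_1)$ has law }\pi\Big\}.
\]
If $(X,Y)$ has law $\pi$, we also write $\cost(X,Y)$.
\end{dfn}

\begin{lem}\label{lem:basic}
Let $X,Y,Z$ denote jointly distributed random vectors, each of law $\nu$.
\begin{enumerate}
\item $(\Ex|X-Y|^p)^{1/p}\leq\cost(X,Y)=\cost(Y,X)\leq\cost(X,Z)+\cost(Z,Y)$.
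\item $\cost^p$ is convex and weakly lower semicontinuous, and the infimum is attained when it is finite.
\item If $\cost(X,Y)<\infty$, then there is a $Z$, possibly on a larger probability space, such that $\cost(X,Z)$ and $\cost(Z,Y)$ are both at most $\cost(X,Y)/2$.
\end{enumerate}
\end{lem}
\begin{proof}
In (i), the first inequality is Jensen's, and symmetry follows by time reversal. For the triangle inequality, take flows for $(X,Z)$ and $(Z,Y)$ of actions at most $\alpha^p$ and $\beta^p$, with $\alpha,\beta>0$. Given $(X,Z,Y)$, draw the two paths from their conditional laws given the endpoints, and concatenate them with durations proportional to $\alpha$ and $\beta$. The result is a flow of action at most $(\alpha+\beta)^p$.

In (ii), convexity follows by mixing flows. Since $p>1$ and $\cS$ is compact, flows of bounded action are tight in $C([0,1];\R^n)$. The action is lower semicontinuous, which gives the other two claims.

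For (iii), take an optimal flow and set $A(t)=\Ex\int_0^t|\dot Z|^p$. Rescaling time gives
\[
\cost(Z_0,Z_t)\leq t^{1-1/p}A(t)^{1/p},\qquad \cost(Z_t,Z_1)\leq(1-t)^{1-1/p}(A(1)-A(t))^{1/p}.
\]
By H\"older's inequality, the right-hand sides sum to at most $A(1)^{1/p}$. By continuity, they are equal for some $t$.
\end{proof}

It is convenient to follow only finitely many species of particles at a time.

\begin{dfn}
A \emph{labelling} is a finite family $u=(u_i)$ of nonnegative functions in $L^\infty(\nu)$ with $\sum_iu_i=1$. The numbers $\nu(u_i)$ are its \emph{masses}. A \emph{move} from $u$ to a labelling $u'$ with the same masses is a family of measures $\pi_i$ on $\cS\times\cS$ with marginals $u_i\nu$ and $u_i'\nu$. Its cost is $\cost(\sum_i\pi_i)$, and $\dd(u,u')$ is the least cost of such a move.
\end{dfn}

By disintegration, a move is described by Markov kernels $R_i$ on $\cS$ with $u_i'\nu=(u_i\nu)R_i$. We use three rules. First, $\dd$ is symmetric and obeys the triangle inequality, because moves can be reversed and composed label by label. Second, labels may be split or merged for the duration of a move without changing its cost; all constituents of a merged label are then moved by the same kernel. Third, convexity of $\cost^p$ implies, for labellings $v,z,z'$ and $\delta\in[0,1]$, that
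\begin{align}\label{eq:convex}
\dd\big((1-\delta)v+\delta z,\,(1-\delta)v+\delta z'\big)\leq\delta^{1/p}\,\dd(z,z').
\end{align}
All moves below are built from the following two lemmata.

\begin{lem}\label{lem:flux}
Let $u,u'$ be labellings, and let $a_i\geq0$ be Borel functions such that $|\nu(f(u_i-u_i'))|\leq\nu(a_i|\nabla f|)$ for all $i$ and all $f\in C^1(\R^n)$. Then, with $0\cdot\infty=0$,
\[
\dd(u,u')^p\leq\frac1{2-p}\sum_i\nu\big(a_i^p\,(u_i')^{1-p}\big).
\]
\end{lem}
\begin{proof}
The choice $f=1$ shows that the masses agree. We may assume that the right-hand side is finite. By the Hahn--Banach theorem in $L^1(a_i\nu;\R^n)$, there are vector fields $V_i$ with $|V_i|\leq a_i$ and $\nu(f(u_i'-u_i))=\nu(V_i\cdot\nabla f)$ for all $f$. Set $u_{i,t}=(1-t)u_i+tu_i'$. Then $u_{i,t}\nu$ solves the continuity equation with velocity $V_i/u_{i,t}$, and
\[
\int_0^1\nu\big(|V_i|^p\,u_{i,t}^{1-p}\big)\,\mathrm dt\leq\nu\big(a_i^p\,(u_i')^{1-p}\big)\int_0^1t^{1-p}\,\mathrm dt.
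\]
Theorem \ref{thm:super} represents each of these solutions by a measure on paths. The sum of these measures is the law of a flow, because $\sum_iu_{i,t}=1$.
\end{proof}

\begin{lem}\label{lem:minimax}
Let $\tau>0$, let $u=(u_i)$ be a finite family in $L^\infty(\nu)$, and let $\cC$ be a convex, weak$^*$-compact set of nonnegative families with the same index set. Suppose that, for every family $\varphi=(\varphi_i)$ in $C^1(\R^n)$,
\begin{align}\label{eq:minimax}
\sup_{u'\in\cC}\ \sum_i\nu\big(\varphi_i(u_i'-u_i)+\tau h|\nabla\varphi_i|u_i'\big)\geq0.
\end{align}
Then there is a $u'\in\cC$ with $|\nu(f(u_i-u_i'))|\leq\tau\,\nu(hu_i'|\nabla f|)$ for all $i$ and all $f\in C^1(\R^n)$.
\end{lem}
\begin{proof}
The sum in \eqref{eq:minimax} is affine and weak$^*$-continuous in $u'$, and it is convex in $\varphi$. By Theorem \ref{thm:fan}, a single $u'\in\cC$ makes it nonnegative for all $\varphi$. Take $\varphi_i=\pm f$ and all other components equal to zero.
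\end{proof}

For a finite family $u$ of nonnegative functions in $L^\infty(\nu)$, set
\[
\II(u)=\sum_i\nu\Big(u_i\ln\frac{u_i}{\nu(u_i)}\Big),\qquad \NN(u)=\sum_i\|u_i\|_{D'},
\]
where members of mass zero are omitted. For a labelling, $\II(u)$ is the mutual information between label and position. With $\delta=\sum_i\nu(u_i)$, two applications of Jensen's inequality give
\begin{align}\label{eq:IN}
\II(u)\leq D\sum_i\nu(u_i)\ln\frac{\|u_i\|_{D'}}{\nu(u_i)}\leq D\,\delta\ln\frac{\NN(u)}{\delta}.
\end{align}
The next lemma shows that a cheap move reverses the roles of $\II$ and $\NN$. It is essential that the bounds do not depend on the number of labels.

\begin{lem}\label{lem:forget}
Let $u$ be a labelling with masses $w_i$.
\begin{enumerate}
\item For every $\tau>0$, there is a $u'$ with $\dd(u,u')\leq C\tau$ and
\begin{align}\label{eq:forget}
\sum_i\|u_i'-w_i\|_{D'}\leq2\,\II(u)/\tau.
\end{align}
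\item For every $\tau\in(0,1]$, there is a $u'$ with $\dd(u,u')\leq C\tau$ and $\NN(u')\leq C\tau^{-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), we may assume that $\II(u)>0$ and that all $w_i$ are positive. Let $\cC$ be the set of all labellings $u'$, of arbitrary masses, with $\sum_i\|u_i'-\nu(u_i')\|_{D'}\leq2\II(u)/\tau$. This set is convex and weak$^*$-compact. It suffices to verify \eqref{eq:minimax}. Indeed, Lemma \ref{lem:flux} with $a_i=\tau hu_i'$ then shows that $u'$ has masses $w_i$ and that $\dd(u,u')^p\leq\tau^p/(2-p)$.

Fix $\varphi$ and set, for $\vartheta\geq0$,
\[
u_i^\vartheta=\frac{w_ie^{\vartheta\varphi_i}}{\sum_jw_je^{\vartheta\varphi_j}},\qquad G(\vartheta)=\sum_i\nu\big(h|\nabla\varphi_i|u_i^\vartheta\big).
\]
Since $\nabla u_i^\vartheta=\vartheta u_i^\vartheta(\nabla\varphi_i-\sum_ju_j^\vartheta\nabla\varphi_j)$, inequality \eqref{eq:iso} gives
\begin{align}\label{eq:soft1}
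\sum_i\|u_i^\vartheta-\nu(u_i^\vartheta)\|_{D'}\leq2\vartheta G(\vartheta).
\end{align}
The Gibbs variational principle yields, pointwise,
\[
\vartheta\sum_i\varphi_iu_i-\sum_iu_i\ln\frac{u_i}{w_i}\leq\ln\sum_iw_ie^{\vartheta\varphi_i}\leq\vartheta\sum_i\varphi_iu_i^\vartheta.
\]
Hence the sum in \eqref{eq:minimax}, evaluated at $u^\vartheta$, is at least $\tau G(\vartheta)-\II(u)/\vartheta$. If $\vartheta G(\vartheta)=\II(u)/\tau$ for some $\vartheta>0$, then this lower bound vanishes, and $u^\vartheta\in\cC$ by \eqref{eq:soft1}. Otherwise, continuity implies $\vartheta G(\vartheta)<\II(u)/\tau$ for all $\vartheta$. Then every $u^\vartheta$ lies in $\cC$, and \eqref{eq:minimax} follows upon letting $\vartheta\to\infty$.

For (ii), suppose that $\NN(u)\leq4^j$. By \eqref{eq:IN} and (i) with $2^{-j}$ in place of $\tau$, a move of cost at most $C2^{-j}$ leads to
\[
\NN(u')\leq1+2^{j+1}Dj\ln4\leq4^{j-1},
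\]
provided that $j$ exceeds a constant $j_0(D)$. Initially, $\NN(u)$ is finite. We repeat this move as long as $j>\max\{j_0(D),\log_2(1/\tau)\}$. The costs sum to at most $C\tau$.
\end{proof}

We next spread a single label of small mass evenly over $\cS$.

\begin{lem}\label{lem:dilute}
If $0\leq\beta\leq1$ and $\delta=\nu(\beta)\leq1/2$, then $\dd((\beta,1-\beta),(\delta,1-\delta))\leq C\delta^{1/D}$.
\end{lem}
\begin{proof}
We may assume $\delta>0$. Suppose first that $\beta\leq\kappa$ for some $\kappa\in[4\delta,1]$. Set $\eta=2\delta/\kappa\leq1/2$ and $\cC=\{\beta':0\leq\beta'\leq\kappa/2,\ \nu(\beta')=\delta\}$. Given $\varphi\in C^1(\R^n)$, choose $t$ with $\nu(\{\varphi>t\})\leq\eta\leq\nu(\{\varphi\geq t\})$. There is a $\beta'\in\cC$ that equals $\kappa/2$ on $\{\varphi>t\}$ and $0$ on $\{\varphi<t\}$. For $f=\max\{\varphi-t,0\}$, H\"older's inequality gives $\nu(f)\leq\eta^{1/D}\|f-\nu(f)\|_{D'}+\nu(f)/2$. Applying \eqref{eq:iso} to $C^1$ approximations of $f$ that vanish on $\{\varphi\leq t\}$, we obtain
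\[
\nu(\varphi(\beta-\beta'))=\nu((\varphi-t)(\beta-\beta'))\leq\frac\kappa2\,\nu(f)\leq2\eta^{1/D}\,\nu(h|\nabla\varphi|\beta').
\]
Lemma \ref{lem:minimax}, for a family with one member, therefore provides a $\beta'\in\cC$ such that Lemma \ref{lem:flux} applies to $(\beta,1-\beta)$ and $(\beta',1-\beta')$ with $a_1=a_2=2\eta^{1/D}h\beta'$. As $1-\beta'\geq\beta'$, the cost of this move is at most
\[
C\eta^{1/D}\,\nu(h^p\beta')^{1/p}\leq C\delta^{1/D}\kappa^{1/p-1/D}.
\]
We make this move for $\kappa=1,1/2,1/4,\dots$ as long as $\kappa\geq4\delta$. Since $p<D$, the total cost is at most $C\delta^{1/D}$. Afterwards $\beta\leq4\delta$, so that
\[
|\nu(f(\beta-\delta))|=|\nu((f-\nu(f))\beta)|\leq4\delta\,\nu(h|\nabla f|)\quad\text{for all }f\in C^1(\R^n).
\]
By Lemma \ref{lem:flux}, one further move of cost at most $C\delta^{1/p}\leq C\delta^{1/D}$ reaches $(\delta,1-\delta)$.
\end{proof}

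We can now prove the analogue of Shnirelman's inequality.

\begin{prp}\label{prp:shn}
For labellings $u,u'$ with the same masses,
\begin{align}\label{eq:shn1}
\dd(u,u')\leq C\Big(\sum_i\|u_i-u_i'\|_1\Big)^{1/D}.
\end{align}
For all couplings $\pi,\pi'$ of $\nu$ with itself,
\begin{align}\label{eq:shn2}
\cost(\pi)\leq C\qquad\text{and}\qquad\cost(\pi')\leq\cost(\pi)+C\|\pi-\pi'\|^{1/D}.
\end{align}
\end{prp}
\begin{proof}
Fix the index set, and let $\Delta$ be the supremum of $\dd$ over all pairs of labellings with equal masses. We first note that $\Delta<\infty$. Indeed, Lemma \ref{lem:dilute}, with all other labels merged, makes a label of least mass constant. By \eqref{eq:convex} and induction on the number of labels, the remaining ones can then be made constant at bounded cost.

\emph{Step 1:} We show that
\begin{align}\label{eq:self}
\dd(u,u')\leq C\delta^{1/D}+\delta^{1/p}\Delta\quad\text{if }\delta:=\tfrac12\textstyle\sum_i\|u_i-u_i'\|_1\in(0,\tfrac12].
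\end{align}
Set $c_i=\min\{u_i,u_i'\}$ and $\beta=1-\sum_ic_i$, so that $\nu(\beta)=\delta$. Lemma \ref{lem:dilute} provides kernels $R_1,R_0$ with $(\beta\nu)R_1=\delta\nu$ and $((1-\beta)\nu)R_0=(1-\delta)\nu$. Move $c_i$ by $R_0$, and move $u_i-c_i$ and $u_i'-c_i$ by $R_1$. At cost $C\delta^{1/D}$ each, this turns $u$ into $(1-\delta)v+\delta z$ and $u'$ into $(1-\delta)v+\delta z'$. Here $v,z,z'$ are labellings, and $z,z'$ have equal masses. Now \eqref{eq:convex} gives \eqref{eq:self}.

\emph{Step 2:} We bound $\Delta$. Apply Lemma \ref{lem:forget}(ii) with $\tau=1$, then \eqref{eq:IN}, and then Lemma \ref{lem:forget}(i) with a large constant $\tau$. At cost $C$, every labelling with masses $w_i$ is thereby moved to one with $\sum_i\|u_i-w_i\|_1\leq1/2$. Estimate \eqref{eq:self} applies to any two labellings of this kind. Hence $\Delta\leq C+2^{-1/p}\Delta$, and so $\Delta\leq C$ for every index set. Together with \eqref{eq:self}, this proves \eqref{eq:shn1}.

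\emph{Step 3:} We pass to couplings. Let $(X,Y)$ have law $\pi$, and let $(\cA_i)$ be a finite Borel partition of $\cS$. Set $u_i=\mathbf 1_{\cA_i}$ and $u_i'\nu=\pi(\cA_i\times\cdot)$. Then $\sum_i\|u_i-u_i'\|_1\leq2\,\mathbb P(X\neq Y)$. By \eqref{eq:shn1}, there is a coupling $\tilde\pi$ of cost at most $C\,\mathbb P(X\neq Y)^{1/D}$ with $\tilde\pi(\cA_i\times\cdot)=\pi(\cA_i\times\cdot)$ for all $i$. As the mesh of the partition tends to zero, $\tilde\pi$ converges weakly to $\pi$. Lower semicontinuity gives
\[
\cost(X,Y)\leq C\,\mathbb P(X\neq Y)^{1/D}.
\]
This contains the first claim in \eqref{eq:shn2}. For the second, realize $\pi$ and $\pi'$ by pairs that differ with probability $\|\pi-\pi'\|/2$ and use the triangle inequality.
\end{proof}

The last result of this section provides a cheap kernel of polynomial complexity that preserves $\nu$.

\begin{prp}\label{prp:smooth}
Let $s>D$. For every $\tau\in(0,1]$, there are a coupling $\pi$ of $\nu$ with itself and a measure $\sigma$ on $\cS$ such that
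\[
\cost(\pi)\leq C\tau,\qquad\pi\leq\nu\otimes\sigma,\qquad\|\sigma\|\leq C\tau^{-s}.
\]
\end{prp}
\begin{proof}
Since $\cost(\nu\otimes\nu)\leq C$, we may assume that $\tau$ is small in terms of $p$, $D$, and $s$. Let $(\cA_i)$ be a finite Borel partition of $\cS$, and set $w_i=\nu(\cA_i)$. We move the labelling $(\mathbf 1_{\cA_i})$ in rounds. After each round, it has the form $(u_i+v_i)$ with $u_i,v_i\geq0$ and $v_i\nu\leq w_i\sigma$ for some measure $\sigma$. By Lemma \ref{lem:forget}(ii), at cost $C\tau$ we can start with $v=0$, $\sigma=0$, and $\NN(u)\leq C\tau^{-2}$.

A round proceeds as follows. Let $\tilde u_i$ be the restriction of $u_i$ to $\{u_i>\tau^{-s}w_i\}$. Add $u_i-\tilde u_i$ to $v_i$, and add $\tau^{-s}\nu$ to $\sigma$. By Markov's inequality, $\tilde u_i$ vanishes outside a set of measure at most $\tau^s$. H\"older's inequality therefore gives
\[
\delta:=\sum_i\nu(\tilde u_i)\leq\tau^{s/D}\,\NN(u).
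\]
Consider the labelling that consists of the functions $\tilde u_i$ and the single merged label $\sum_iv_i$. The merged label contributes at most $-(1-\delta)\ln(1-\delta)\leq\delta$ to its mutual information. By \eqref{eq:IN}, the mutual information is thus at most
\[
D\delta\ln\big(\NN(u)/\delta\big)+\delta\leq C\tau^{s/D}\ln(1/\tau)\,\NN(u).
\]
Apply Lemma \ref{lem:forget}(i) to this labelling. At cost $C\tau$, it turns $\tilde u$ into a family $u'$ with
\[
\NN(u')\leq\delta+C\tau^{s/D-1}\ln(1/\tau)\,\NN(u)\leq\tau^\gamma\,\NN(u),\qquad\gamma=(s/D-1)/2.
\]
All $v_i$ are moved by the same kernel $R$. The bounds $v_i\nu\leq w_i\sigma$ therefore persist if $\sigma$ is replaced by $\sigma R$, which has the same mass. This completes the round.

After $J=\lceil(D+3)/\gamma\rceil$ rounds, we have $\|\sigma\|=J\tau^{-s}$ and $\sum_i\nu(u_i)\leq\NN(u)\leq\tau^D$. Unless $u=0$, replace each $u_i$ by $\nu(u_i)\bar u$, where $\bar u=\sum_ju_j/\sum_j\nu(u_j)$, and add $\bar u\nu$ to $\sigma$. By \eqref{eq:shn1}, this costs at most $C\tau$. The composition of all these moves gives a coupling $\pi$ with $\cost(\pi)\leq C\tau$ and $\pi(\cA_i\times\cdot)\leq w_i\sigma$ for all $i$, where $\|\sigma\|\leq J\tau^{-s}+1$.

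Finally, let the mesh of the partition tend to zero, and pass to weak limits of $\pi$ and $\sigma$ along a subsequence. For continuous $f\geq0$, we have
\[
\int f\,\mathrm d\pi\leq\sum_iw_i\int\sup_{x\in\cA_i}f(x,y)\,\sigma(\mathrm dy).
\]
The limits therefore satisfy $\pi\leq\nu\otimes\sigma$. The bound on the cost is preserved by Lemma \ref{lem:basic}(ii).
\end{proof}

\section{Generating Measures from Laakso Graphs}\label{sec:laakso}

We now assemble flows into a generator whose latent space is a graph.

\begin{dfn}\label{dfn:adm}
Fix $b\in\N$, set $\Omega_k=\{0,1\}^{bk}$, and let $P_k$ be the uniform probability measure on $[0,1]\times\Omega_k$. The \emph{level} of the $r$-th bit is $\lceil r/b\rceil$. A function of $t$ and $\omega\in\Omega_k$ is \emph{admissible} if, for every $j\in\N$, it does not depend on the bits of level $j$ whenever $t$ is an odd multiple of $2^{-j}$.
\end{dfn}

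Identifying the corresponding points of $[0,1]\times\Omega_k$ gives a graph of the type introduced in \cite{Laa}. Admissible functions are the functions on this graph.

\begin{thm}\label{thm:laakso}
Let $b>4D+2$. For every $k\in\N$, there is an admissible mapping $F_k$ from $[0,1]\times\Omega_k$ to the convex hull of $\cS$ that is Lipschitz in $t$ and satisfies
\[
\|\partial_tF_k\|_{L^p(P_k)}\leq C\qquad\text{and}\qquad W_p(F_k\#P_k,\nu)\leq C2^{-k}.
\]
\end{thm}
\begin{proof}
Fix $s$ with $D<s<b/2-D-1$, and let $\mathcal T_k=2^{-k}\Z\cap[0,1]$. We construct, by induction on $k$, admissible families of probability measures $\mu^k_{t,\omega}$ on $\cS$, indexed by $\mathcal T_k\times\Omega_k$, such that
\begin{align}\label{eq:inv}
\avg_\omega\mu^k_{t,\omega}=\nu\qquad\text{and}\qquad\cost\Big(\avg_\omega\mu^k_{t,\omega}\otimes\mu^k_{t',\omega}\Big)\leq L_k2^{-k}
\end{align}
for all neighbors $t,t'\in\mathcal T_k$. For $k=0$, we take $\mu^0_0=\mu^0_1=\nu$, and \eqref{eq:shn2} gives $L_0\leq C$. Suppose that \eqref{eq:inv} holds for $k$.

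\emph{Step 1: Sampling.} For $t\in\mathcal T_k$, draw points $x_{t,\omega}$ of law $\mu^k_{t,\omega}$. We use the same point for indices identified in Definition \ref{dfn:adm} and independent points otherwise. For neighbors $t<t'$ in $\mathcal T_k$, let $(X,Y)$ have the law appearing in \eqref{eq:inv}, and let $Z$ be as in Lemma \ref{lem:basic}(iii). For each $\omega$, use fresh randomness to draw $x_{(t+t')/2,\omega}$ from the conditional law of $Z$ given $X=x_{t,\omega}$ and $Y=x_{t',\omega}$. For uniformly distributed $\omega$, the triple $(x_{t,\omega},x_{(t+t')/2,\omega},x_{t',\omega})$ then has the law of $(X,Z,Y)$. Two such triples are independent unless they share an endpoint index. Each of them shares one with at most $2^{b+1}$ triples.

\emph{Step 2: Smoothing.} Apply Proposition \ref{prp:smooth} with $\tau=2^{-k}(k+1)^{-2}$, and write the resulting coupling as $\nu(\mathrm dx)K_x(\mathrm dy)$. For $\nu$-almost every $x$, and hence almost surely for all sampled points, $K_x$ is a probability measure with $\sigma$-density at most $1$. For neighbors $t,t'$ in the finer grid $\mathcal T_{k+1}$, set
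\[
\hat\pi_{t,t'}=\avg_{\omega\in\Omega_k}K_{x_{t,\omega}}\otimes K_{x_{t',\omega}},\qquad\bar\pi_{t,t'}=\Ex\,\hat\pi_{t,t'}.
\]
The coupling $\bar\pi_{t,t'}$ arises from $(X,Z)$ or $(Z,Y)$ by applying $K$ to both entries. The triangle inequality therefore gives
\begin{align}\label{eq:barpi}
\cost(\bar\pi_{t,t'})\leq L_k2^{-k-1}+C\tau.
\end{align}
Let $\hat\xi$ and $\bar\xi$ be the densities of $\hat\pi_{t,t'}$ and $\bar\pi_{t,t'}$ with respect to $\sigma\otimes\sigma$. At each point, $\hat\xi$ is an average of $2^{bk}$ random variables with values in $[0,1]$. By the independence noted in Step 1, $\operatorname{Var}(\hat\xi)\leq2^{b+1-bk}\,\bar\xi$. The Cauchy--Schwarz inequality yields
\[
\Ex\|\hat\pi_{t,t'}-\bar\pi_{t,t'}\|\leq C2^{-bk/2}\int\bar\xi^{1/2}\,\mathrm d(\sigma\otimes\sigma)\leq C2^{-bk/2}\|\sigma\|.
\]
Summing over the $2^{k+1}$ pairs of neighbors, we find an outcome of the sampling for which
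\begin{align}\label{eq:deltak}
\|\hat\pi_{t,t'}-\bar\pi_{t,t'}\|\leq\delta_k:=C2^{k-bk/2}\tau^{-s}
\end{align}
holds for all these pairs. We fix such an outcome.

\emph{Step 3: Restoring the marginals.} By \eqref{eq:deltak}, the measures $\hat\nu_t=\avg_\omega K_{x_{t,\omega}}$ satisfy $\|\hat\nu_t-\nu\|\leq\delta_k$. A maximal coupling gives a Markov kernel $M_t$ with $\hat\nu_tM_t=\nu$ that displaces at most the mass $\delta_k/2$. For $t\in\mathcal T_{k+1}$, $\omega\in\Omega_k$, and $\omega'\in\{0,1\}^b$, set
\[
\mu^{k+1}_{t,(\omega,\omega')}=K_{x_{t,\omega}}M_t.
\]
This family is admissible and has average $\nu$. Its coupling at neighbors $t,t'$ differs from $\bar\pi_{t,t'}$ by at most $3\delta_k$ in total variation norm. By \eqref{eq:shn2} and \eqref{eq:barpi}, property \eqref{eq:inv} holds for $k+1$ with
\[
L_{k+1}-L_k=C2^k\big(\tau+\delta_k^{1/D}\big)\leq\frac C{(k+1)^2}+C(k+1)^{2s/D}\,2^{-k(b/2-s-D-1)/D}.
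\]
The choice of $s$ makes the right-hand side summable, so $L:=\sup_kL_k\leq C$.

\emph{Step 4: Conclusion.} For $t\in\mathcal T_k$, let $F_k(t,\omega)$ be the mean of $\mu^k_{t,\omega}$, and interpolate linearly in $t$. This mapping is admissible. Fix neighbors $t,t'\in\mathcal T_k$, let $\omega$ be uniform, and let $(X,Y)$ have conditional law $\mu^k_{t,\omega}\otimes\mu^k_{t',\omega}$. By \eqref{eq:inv}, the $L^p$-norm of $X-Y$ is at most $L2^{-k}$. Jensen's inequality gives the same bound for $F_k(t,\omega)-F_k(t',\omega)$ and for $X-F_k(t',\omega)$. The first bound shows that $\|\partial_tF_k\|_{L^p(P_k)}\leq L$. Since $X$ has law $\nu$, the two together show that $W_p(F_k\#P_k,\nu)\leq2L2^{-k}$.
\end{proof}

\section{Space-Filling Results for Laakso Graphs}\label{sec:fill}

This section replaces the graph by a cube. Reading a bit off a continuous coordinate creates a jump along a hyperplane. We remove the jump by bending the coordinate $t$ so that, on this hyperplane, it only takes values at which the bit is ignored. The following planar mapping does the bending.

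\begin{lem}\label{lem:vortex}
There is a locally Lipschitz, semialgebraic, finite-to-one mapping $V\colon[0,1]^2\setminus\{0\}\to[0,1]^2$, $(t,y)\mapsto(t',y')$, with $V\#\lambda^2=\lambda^2$ and the following properties:
\begin{enumerate}
\item $V$ is the identity on $\{y=1\}$;
\item $t'=0$ on $\{t=0\}$, and $t'=1$ on $\{t=1\}\cup\{y=0\}$;
\item $|\nabla V|\leq C(y')^{-1/2}$ almost everywhere.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal U=\{0\leq t\leq y\leq1\}$. Cut the complementary triangle into three triangles of area $1/6$ that meet at its centroid. Let $\Phi\colon[0,1]^2\to\mathcal U$ be the continuous mapping that is the identity on $\mathcal U$, is affine on these three triangles, sends the centroid to $(0,1)$, and sends $(1,0)$ to $(1/2,1/2)$. One of the three triangles is mapped onto $\mathcal U$, and the other two are mapped onto the two halves of $\mathcal U$. Hence $\Phi\#\lambda^2$ has constant density $1+1/3+2/3=2$ on $\mathcal U$. Moreover, $\Phi^{-1}(0)=\{0\}$, and $\Phi$ maps $\{t=1\}\cup\{y=0\}$ into the diagonal.

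Let $V$ be $\Phi$ followed by $(t,y)\mapsto(t/y,y^2)$. The second mapping is a bijection from $\mathcal U\setminus\{0\}$ onto $[0,1]\times(0,1]$ with Jacobian determinant $2$, and its derivative is bounded by $C/y$. All claims follow.
\end{proof}

\begin{thm}\label{thm:fill}
Let $p\in(1,2)$ and $d=b+2$. For every admissible $F\colon[0,1]\times\Omega_k\to\R^n$ that is Lipschitz in $t$, there is a $g\in W^{1,p}((0,1)^d;\R^n)$ with
\[
g\#\lambda^d=F\#P_k\qquad\text{and}\qquad\|\nabla g\|_{L^p}\leq C\|\partial_tF\|_{L^p(P_k)}.
\]
In particular, the constant does not depend on $k$.
\end{thm}
\begin{proof}
Let $\mathbb T_0$ be the product of $b+1$ circles of length $2$. For $r=1,\dots,bk$, obtain $\mathbb T_r$ from $\mathbb T_{r-1}$ by halving the length of the circle with index $r$ modulo $b+1$. The new length is $\ell_r=2^{1-\lceil r/(b+1)\rceil}$. With $a_r=2^{-\lceil r/b\rceil}$, we have
\begin{align}\label{eq:scales}
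2a_r\leq\ell_r\qquad\text{and}\qquad a_r/\ell_r\leq2^{-r/(b(b+1))}.
\end{align}
Equip $\mathcal X_r=[0,1]\times\mathbb T_r\times\{0,1\}^r$ with the uniform probability measure. Call a bounded function $G$ on $\mathcal X_r$ \emph{regular} if there is a closed semialgebraic subset of $[0,1]\times\mathbb T_r$ of dimension at most $d-2$ outside of which the following holds: $G$ is defined and locally Lipschitz, and for every $q\leq r$ it does not depend on the $q$-th bit when $t$ is an odd multiple of $a_q$.

We construct regular functions $G_r$ of law $F\#P_k$ by backward induction, starting from $G_{bk}=F$, which is constant along $\mathbb T_{bk}$. Suppose that $G_r$ is given, and write $a=a_r$ and $\ell=\ell_r$.

\emph{Step 1: Bending.} We define a mapping $\widetilde V\colon(t,y)\mapsto(t',y')$ of the rectangle $[0,1]\times[0,\ell]$ to itself. On $[0,a]^2$, let $\widetilde V=aV(\cdot/a)$. Extend it to $[0,1]\times[0,a]$ by conjugating with the reflections in the lines $\{t=ja\}$, $j\in\Z$. Extend it to $[0,1]\times[\ell-a,\ell]$ by conjugating with the reflection in $\{y=\ell/2\}$, and let it be the identity elsewhere.

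By Lemma \ref{lem:vortex}, $\widetilde V$ preserves area and is locally Lipschitz away from the finitely many points with $t\in2a\Z$ and $y\in\{0,\ell\}$. Away from these points, $t'=t$ if $t\in a\Z$, and $t'$ is an odd multiple of $a$ if $y\in\{0,\ell\}$. The $p$-th power of the operator norm of $\nabla\widetilde V$ is at most $w(y')$, where
\[
w(y')=1+C\Big(\frac a{\dist(y',\ell\Z)}\Big)^{p/2}\mathbf 1_{\{\dist(y',\ell\Z)\leq a\}}.
\]
Since $p<2$, the mean of $w$ over $[0,\ell]$ is at most $1+Ca/\ell$.

\emph{Step 2: Extracting a bit.} Represent a point on the circle that is being halved by $y\in[-\ell,\ell]$, and suppress the other circles from the notation. For $\theta\in\R/\ell\Z$, set
\[
G_{r-1}(t,y,\omega)=G_r\big(t',\,y'+\theta,\,(\omega,\mathbf 1_{\{y>0\}})\big),\qquad(t',y')=\widetilde V(t,|y|).
\]
This substitution maps the uniform measure on $\mathcal X_{r-1}$ to that on $\mathcal X_r$. Hence $G_{r-1}$ has the same law as $G_r$.

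The function $G_{r-1}$ is regular. Its exceptional set consists of the singular points of $\widetilde V$, times the other $b$ circles, and the preimage of the exceptional set of $G_r$. This set is closed. It has dimension at most $d-2$, because the substitution is semialgebraic and finite-to-one. The new bit changes only at $|y|\in\{0,\ell\}$. There $t'$ is an odd multiple of $a_r$, so $G_r$ ignores the bit and no jump occurs. The condition on the earlier bits is inherited, since $t'=t$ for $t\in a_r\Z$.

\emph{Step 3: Choosing the shift.} The chain rule and the preservation of measure give
\[
\int_{\mathcal X_{r-1}}|\nabla G_{r-1}|^p\leq\int_{\mathcal X_r}w(y-\theta)\,|\nabla G_r|^p.
\]
Averaging over $\theta$ shows that, for some $\theta$, the right-hand side is at most $(1+Ca_r/\ell_r)\int_{\mathcal X_r}|\nabla G_r|^p$. We fix such a $\theta$, which completes the induction.

By \eqref{eq:scales}, the product of the factors $1+Ca_r/\ell_r$ is bounded independently of $k$. Set $g(t,y)=G_0(t,2y)$ for $(t,y)\in[0,1]\times[0,1]^{b+1}$. Almost every line parallel to a coordinate axis misses the exceptional set, and $g$ is absolutely continuous on such lines. Hence $g\in W^{1,p}$, with the stated bound.
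\end{proof}

\section{Generating Measures with Bounded Jacobian Norm}\label{sec:main}

\subsection{The Case $1<p<2$}

Our main result follows by composing the two constructions.

\begin{thm}\label{thm:main}
Let $p\in(1,2)$ and $D\in[2,\infty)$, and let $d>4D+4$ be an integer. There is a constant $C$, depending only on $p$, $D$, and $d$, such that every compactly supported Borel probability measure $\nu$ on every $\R^n$ satisfies
\[
C^{-1}\,\mathsf J_{p,d}(\nu)\leq\mathsf E_{p,d}(\nu)\leq C\,\mathsf J_{p,D}(\nu).
\]
\end{thm}
\begin{proof}
The lower bound is Lemma \ref{lem:nec}. For the upper bound, let $h\in L^p(\nu)$ be a $D$-isoperimetric weight. If $\|h\|_p=0$, then $\nu$ is a point mass and a constant generator suffices. Otherwise, a dilation of $\R^n$ reduces the claim to the case $\|h\|_p=1$.

Theorems \ref{thm:laakso} and \ref{thm:fill} with $b=d-2$ give uniformly bounded mappings $g_k$ with $\|\nabla g_k\|_{L^p}\leq C$ and $W_p(g_k\#\lambda^d,\nu)\to0$. By Rellich's theorem, a subsequence converges strongly in $L^p$ and weakly in $W^{1,p}$. The limit $g$ satisfies $g\#\lambda^d=\nu$ and $\|\nabla g\|_{L^p}\leq C$.
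\end{proof}

Let $D_p(\nu)$ be the infimum of all $D\geq2$ with $\mathsf J_{p,D}(\nu)<\infty$, and let $d_p(\nu)$ be the least $d\geq2$ with $\mathsf E_{p,d}(\nu)<\infty$. Theorem \ref{thm:main} and Lemma \ref{lem:nec} give
\begin{align}\label{eq:dims}
D_p(\nu)\leq d_p(\nu)\leq4D_p(\nu)+5.
\end{align}
We next pass to ReLU neural networks.

\begin{cor}\label{cor:relu}
For $p\in(1,2)$, the following statements are equivalent:
\begin{enumerate}
\item $\nu$ has a $D$-isoperimetric weight $h\in L^p(\nu)$ for some $D$;
\item $\nu=g\#\lambda^d$ for some $d$ and some $g\in W^{1,p}((0,1)^d;\R^n)$;
\item for some $d$, there are ReLU neural networks $\Psi_N\colon\R^d\to\R^n$ with $W_1(\Psi_N\#\lambda^d,\nu)\to0$ and $\sup_N\|\nabla\Psi_N\|_{L^p(\lambda^d)}<\infty$.
\end{enumerate}
If (i) holds, then every $d>4D+4$ can be used. Moreover, $\Psi_N$ can be chosen to have depth $\lceil\log_2(d+1)\rceil+4$ and at most $CnN^d$ nonzero weights, all in $(nN)^{-1}\Z$, and to satisfy
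\begin{align}\label{eq:relu}
N\,W_p(\Psi_N\#\lambda^d,\nu)+\|\nabla\Psi_N\|_{L^p(\lambda^d)}\leq C(\|h\|_p+1).
\end{align}
\end{cor}
\begin{proof}
Under (iii), the means of the $\Psi_N$ are bounded, so the Poincar\'e inequality and Rellich's theorem yield (ii). Lemma \ref{lem:nec} shows that (ii) implies (i), after adding an unused latent coordinate if $d=1$.

Assume (i), and take $g$ from Theorem \ref{thm:main}. We use the spike function $\phi$ on $\R^d$ from \cite[Lemmata 3 and 4]{RBPB}. It is nonnegative and $2$-Lipschitz, it vanishes outside $(-1,1)^d$, and its integer translates sum to $1$. It is realized by a ReLU neural network of the stated depth with $\mathcal O(d)$ weights in $\{0,\pm1\}$.

For $\kappa\in\{0,\dots,N\}^d$, let $\mathcal Q_\kappa=[0,1]^d\cap(\kappa+[-1,1]^d)/N$. Let $c_\kappa$ be the mean of $g$ over $\mathcal Q_\kappa$, rounded coordinatewise to $(nN)^{-1}\Z$. The mapping
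\begin{align}\label{eq:PsiN}
\Psi_N(z)=\sum_\kappa c_\kappa\,\phi(Nz-\kappa)
\end{align}
is a network of the required form. Since the spikes sum to $1$ on $[0,1]^d$, we have, almost everywhere,
\[
N|\Psi_N-g|+|\nabla\Psi_N|\leq CN\sum_\kappa\mathbf 1_{\mathcal Q_\kappa}|c_\kappa-g|.
\]
The rounding errors are at most $1/N$, and the boxes $\mathcal Q_\kappa$ have bounded overlap. The Poincar\'e inequality on these boxes now gives \eqref{eq:relu}, and hence (iii).
\end{proof}

For instance, the two cubes in Example \ref{exa:cubes} can be generated with Jacobians bounded in $L^p$ if and only if $p<k/(k-1)$. Theorem \ref{thm:main} also has consequences for Lipschitz constants.

\begin{cor}\label{cor:lip}
Let $p\in(1,2)$, let $h\in L^p(\nu)$ be a $D$-isoperimetric weight, and let $d>4D+4$. For every $L>0$, there is an $L$-Lipschitz mapping $g_L\colon[0,1]^d\to\R^n$ with
\[
\|g_L\#\lambda^d-\nu\|\leq C\big(\|h\|_p/L\big)^p.
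\]
Furthermore, networks of the form \eqref{eq:PsiN} attain $W_1$-error $\varepsilon$ with Lipschitz constant $\mathcal O(\varepsilon^{-1/p})$ on $[0,1]^d$ as $\varepsilon\to0$.
\end{cor}
\begin{proof}
The first claim follows by applying Lemma \ref{lem:sobolev}(ii) to the generator from Theorem \ref{thm:main}. After composition with the nearest-point projection, $g_L$ takes values in the convex hull of $\cS$. Hence $W_1(g_L\#\lambda^d,\nu)\leq C\operatorname{diam}(\cS)(\|h\|_p/L)^p$. If \eqref{eq:PsiN} is formed from $g_L$, then $|c_\kappa-g_L|\leq C(L+1)/N$ on $\mathcal Q_\kappa$. Thus $|\nabla\Psi_N|\leq C(L+1)$ and $|\Psi_N-g_L|\leq C(L+1)/N$. Take $L$ of order $\varepsilon^{-1/p}$ and $N$ of order $L/\varepsilon$.
\end{proof}

If $h$ is bounded, the exponent $1/p$ can be taken arbitrarily close to $1/2$. In contrast, a measure with two atoms requires a Lipschitz constant of order at least $1/\varepsilon$, as is seen by applying \eqref{eq:sob} to a cutoff between the atoms composed with the generator.

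\subsection{The Case $p\geq2$}

We finally show that isoperimetry does not suffice once $p\geq2$. The obstruction is topological and is related to the waist inequalities in \cite{Gro}.

For $j\geq2$, tile the strip $[1/2+2^{-j-1},1/2+2^{-j}]\times[0,1]$ by squares of side-length $2^{-j^2}$. From each tile, remove the concentric open square of one third of its side-length. Let $\cE$ be what remains of $[0,1]^2$. This set is compact, and so it is $2$-rectifiable in the sense of \cite{RBPB}.

\begin{thm}\label{thm:counter}
The uniform probability measure $\nu$ on $\cE$ has a constant $2$-isoperimetric weight, but $\mathsf E_{2,d}(\nu)=\infty$ for every $d\in\N$.
\end{thm}
\begin{proof}
Let $f\in C^1(\R^2)$. A tile with its hole removed is, up to scaling, a fixed connected Lipschitz domain. We can therefore redefine $f$ in the hole so that it stays in $W^{1,1}$ and the integral of $|\nabla f|$ over the hole is at most $C$ times that over the rest of the tile. Do this for finitely many holes, apply \eqref{eq:sob} on $[0,1]^2$, and let the total area of the untreated holes tend to zero. This gives $\|f-\nu(f)\|_2\leq C\,\nu(|\nabla f|)$.

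Now suppose that $g\#\lambda^d=\nu$ with $A=\|\nabla g\|_{L^2}<\infty$. We may assume $d\geq2$. Fix $j$ and set $\ell=2^{-j^2}$. The holes of the $j$-th strip lie in $M=2^{j^2-j-1}$ disjoint columns of the form $\{\alpha<x_1<\alpha+\ell/3\}$. Choose a column such that the integral of $|\nabla g|^2$ over its preimage is at most $A^2/M$. The holes cut its intersection with $\cE$ into at most $2/\ell$ rectangles $\mathcal R_e$. These lie at positive distance from each other and satisfy $\nu(\mathcal R_e)\leq\ell^2$. Let $\chi$ equal $0$ to the left of the column, equal $1$ to its right, and be affine in between. Set
\[
a_e=\int_{g^{-1}(\mathcal R_e)}|\nabla(\chi\circ g)|\leq3\Big(\int_{g^{-1}(\mathcal R_e)}|\nabla g|^2\Big)^{1/2}.
\]
Then $\max_ea_e\leq3AM^{-1/2}$ and $\sum_ea_e\leq3A(2/(\ell M))^{1/2}=6A\,2^{j/2}$. Consequently,
\begin{align}\label{eq:ae}
\sum_ea_e^{d'}\leq6A\,2^{j/2}\big(3A\,2^{(j+1-j^2)/2}\big)^{1/(d-1)}\to0\quad\text{as }j\to\infty.
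\end{align}

The function that equals $\exp(2\pi\mathrm i\chi)$ on $\mathcal R_e$ and $1$ on the rest of $\cE$ is Lipschitz on $\cE$. Its composition with $g$ is a circle-valued function in $W^{1,2}$. By Theorem \ref{thm:lift}, this composition equals $\exp(2\pi\mathrm if_e)$ for a real-valued $f_e\in W^{1,2}$. Outside $g^{-1}(\mathcal R_e)$, the function $f_e$ is integer-valued, and almost everywhere
\[
\nabla f_e=\mathbf 1_{g^{-1}(\mathcal R_e)}\nabla(\chi\circ g).
\]
It follows that $\chi\circ g-\sum_ef_e$ is constant.

Let $n_e$ be an integer nearest to the mean of $f_e$. Every other integer is at distance at least $1/2$ from this mean. Hence \eqref{eq:sob} and Markov's inequality give
\[
\lambda^d(\{f_e\neq n_e\})\leq\ell^2+Ca_e^{d'}.
\]
Thus $\chi\circ g$ is constant outside a set of measure at most $2\ell+C\sum_ea_e^{d'}$. By \eqref{eq:ae}, this is less than $1/4$ for large $j$. But $\chi\circ g$ takes each of the values $0$ and $1$ with probability at least $1/4$, which is a contradiction.
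\end{proof}

By the compactness argument in the proof of Corollary \ref{cor:relu}, every sequence of ReLU neural networks of fixed latent dimension that generates this measure with vanishing Wasserstein error has Jacobians that diverge in $L^2$. In particular, its Lipschitz constants diverge.

Three questions are left open. We do not know whether the factor $4$ in \eqref{eq:dims} can be replaced by $1$. We have not determined whether, for $m$-rectifiable targets, the number of weights in Corollary \ref{cor:relu} can be reduced from order $\varepsilon^{-d}$ to order $\varepsilon^{-m}$ with the Jacobian still bounded. Finally, we have no replacement for condition \eqref{eq:iso} when $p\geq2$.

\appendix
\section{Tools from Analysis}\label{sec:tools}

We collect here the known results used above. The first is the superposition principle.

\begin{thm}\label{thm:super}\cite[Theorem 8.2.1]{AGS}
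Let $p>1$. Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous family of finite measures on $\R^n$, all of the same mass, that solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ in the sense of distributions, with $\int_0^1\int|v_t|^p\,\mathrm d\mu_t\,\mathrm dt<\infty$. Then there is a measure on $C([0,1];\R^n)$ with time marginals $\mu_t$ that is concentrated on absolutely continuous solutions of $\dot\gamma(t)=v_t(\gamma(t))$.
\end{thm}

\begin{thm}\label{thm:fan}\cite[Theorem 2]{Fan}
Let $\cC$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If $\Lambda\colon\cC\times\mathcal Y\to\R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_{\cC}\inf_{\mathcal Y}\Lambda=\inf_{\mathcal Y}\max_{\cC}\Lambda$.
\end{thm}

\begin{thm}\label{thm:lift}\cite{BZ,BBM}
Every $v\in W^{1,2}((0,1)^d;\mathbb C)$ with $|v|=1$ almost everywhere can be written as $v=\exp(2\pi\mathrm if)$ with $f\in W^{1,2}((0,1)^d;\R)$.
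\end{thm}

\begin{lem}\label{lem:sobolev}\cite[Chapters 4 and 6]{EG}
Let $d\geq2$ and $p\in(1,\infty)$.
\begin{enumerate}
\item Every $f\in W^{1,1}((0,1)^d)$ satisfies
\begin{align}\label{eq:sob}
\Big\|f-\int f\,\mathrm d\lambda^d\Big\|_{L^{d'}}\leq C\|\nabla f\|_{L^1}.
\end{align}
\item For every $g\in W^{1,p}((0,1)^d;\R^n)$ and $L>0$, there is an $L$-Lipschitz mapping $g_L$ with $\lambda^d(\{g\neq g_L\})\leq C(\|\nabla g\|_{L^p}/L)^p$.
\end{enumerate}
\end{lem}

The constants in (ii) and in the Poincar\'e inequality do not depend on $n$. To see this, let $\mathcal M$ be the maximal function of $|\nabla g|$. The scalar estimate $|g(z)-g(z')|\leq C|z-z'|(\mathcal M(z)+\mathcal M(z'))$ carries over to vector-valued $g$ by testing with unit vectors. Both statements then follow from the maximal theorem, combined in the case of (ii) with Kirszbraun's extension theorem.

\end{document}
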